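# Jumps of the Global Solution of the Parametric Extended Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often the global solution of the extended trust region subproblem (eTRS), with $n$ variables and $m$ linear inequality constraints, is forced to jump when the radius $r$ varies and the other data stay fixed. For $m=1$, there is always a solution path with at most one discontinuity. For $n\ge m\ge2$, the worst-case number of discontinuities lies between $2^{m-2}(n-m+1)$ and $27\cdot4^m n$. If an error $\varepsilon\|Q\|r^2$ in the objective is allowed, where $Q$ is its Hessian, then for fixed $m\ge2$, all $n\ge2$ and small $\varepsilon$, the worst-case number has exact order $\min\{n,\ln^2(1/\varepsilon)\}$. These upper bounds need no constraint qualification or genericity assumption. As an application, for $m=1$ and outside the hard case, the global solution is locally single-valued and Lipschitz in all the data at every radius above the smallest feasible one, with at most three exceptions.

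*2020 Mathematics Subject Classification.* 90C31, 90C20, 90C26.

*Key words and phrases.* extended trust region subproblem, global solution map, solution path, local nonglobal minimizer, Lipschitzian stability.

## 1. Introduction

A trust region method that rejects a step keeps its quadratic model and solves the subproblem again with another radius. When linear constraints are present, this leads to the parametric extended trust region subproblem (eTRS)

$$(ET(r))\qquad \min\ f(x):=\tfrac12x^TQx+q^Tx\quad\text{subject to } x\in P,\ \|x\|\le r,$$

where $Q\in\mathbb R^{n\times n}$ is symmetric, $q\in\mathbb R^n$, and

$$P:=\{x\in\mathbb R^n: a_i^Tx+b_i\le0,\ i=1,\dots,m\}$$

is nonempty. For $m=0$ this is the trust region subproblem (TRS).

The stability of the TRS was studied by Lee, Tam and Yen [7], Lee and Yen [8], and Qui and Yen [14]. For $m=1$, Tran [18] estimated the coderivatives of the normal cone mapping of the feasible set and applied them to the Lipschitz-like property of the stationary point map. A criterion of that type concerns one stationary point. It does not detect the moment when a distant stationary point becomes the global solution.

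Such jumps are a familiar obstacle to path-following methods (see [4]). Salahi, Taati and Wolkowicz [16, Section 3.2] observed that the solution of the eTRS can jump when the linear constraint is moved. Burer and Anstreicher [2] gave an exact semidefinite formulation for two parallel linear constraints. Bienstock and Michalka [1] and Hsia and Sheu [6] showed that the problem is polynomially solvable for fixed $m$. These works treat one radius at a time. For convex problems, solution paths with exponentially many pieces are known [3, 9, 12], but the breakpoints counted there are changes of the active set. We know of no earlier estimate of the number of jumps of the eTRS.

Let $r_{\min}:=\operatorname{dist}(0,P)$, let $v(r)$ be the optimal value of $(ET(r))$, and let $\varepsilon\ge0$. An *$\varepsilon$-path* is a mapping $x\colon[r_{\min},\infty)\to\mathbb R^n$ such that $x(r)$ is feasible for $(ET(r))$ and

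$$f(x(r))\le v(r)+\varepsilon\|Q\|r^2\quad\text{for all } r\ge r_{\min}.$$

Here $\|Q\|$ is the spectral norm. A $0$-path is called a *solution path*. Denote by $J_\varepsilon(n,m)$ the least number $J$ such that every instance with $n$ variables and $m$ linear constraints has an $\varepsilon$-path with at most $J$ points of discontinuity. Classical results on the TRS give $J_0(n,0)=0$. We prove that

$$J_\varepsilon(n,1)=1\qquad(n\ge1,\ 0\le\varepsilon<1/8),\tag{1.1}$$

$$2^{m-2}(n-m+1)\le J_0(n,m)\le27\cdot4^m n\qquad(n\ge m\ge2),\tag{1.2}$$

and, for $n,m\ge2$ and $0<\varepsilon\le e^{-30}$,

$$\frac1{1800}\min\Big\{n,\ln^2\frac1\varepsilon\Big\}\le J_\varepsilon(n,m)\le27\cdot4^m\min\Big\{n,\,3m\ln^2\frac1\varepsilon\Big\}.\tag{1.3}$$

Thus one linear constraint causes at most one jump in any dimension, while two parallel constraints can cause $n-1$ jumps. For each fixed $m\ge2$, the estimate (1.3) determines the dependence on $n$ and $\varepsilon$ up to a constant factor. The lower bounds use only bound constraints and a matrix $Q$ with one negative eigenvalue.

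The reason for (1.1) is that, as functions of $r^2$, the optimal value of a TRS is convex and the value of its local nonglobal minimizer is concave. With one linear constraint, these are the only two kinds of values that can compete. With two constraints, two convex values can compete, and their difference can oscillate.

Section 2 collects facts about the TRS. Section 3 treats one linear constraint. Sections 4 and 5 prove the upper and lower estimates in (1.2) and (1.3). Section 6 applies the result of Section 3 to Lipschitzian stability.

## 2. Preliminaries

From now on we use $\rho=r^2$ as the parameter. We write $\mathcal F(\rho)$, $\operatorname{val}(\rho)$ and $\operatorname{Sol}(\rho)$ for the feasible set, the optimal value and the global solution set, and put $\rho_{\min}:=r_{\min}^2$.

The number $J_\varepsilon(n,m)$ is nondecreasing in $n$ and $m$. Indeed, one can add redundant constraints. One can also add variables that occur only in the norm, and deleting them from an $\varepsilon$-path gives an $\varepsilon$-path of the original instance.

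**Lemma 2.1.** *The function $\operatorname{val}$ is continuous on $[\rho_{\min},\infty)$. If $\operatorname{Sol}(\rho)$ is a singleton, then every solution path is continuous at $\rho$.*

*Proof.* Let $x^0$ be the point of $P$ nearest to the origin. The map $\mathcal F$ is locally bounded and has closed graph. It is also lower semicontinuous. Indeed, $\mathcal F(\rho_{\min})=\{x^0\}$, and for $\rho>\rho_{\min}$ every $x\in\mathcal F(\rho)$ is a limit of points $(1-\tau)x+\tau x^0\in P$ of norm less than $\sqrt\rho$. Berge's maximum theorem gives both assertions. □

Let $E\subset\mathbb R^n$ be an affine subspace, and let $c$ be its point nearest to the origin. For $\rho\ge\|c\|^2$, consider

$$(T(E,\rho))\qquad\min\ f(x)\quad\text{subject to }x\in E,\ \|x\|^2\le\rho.$$

Suppose that $d:=\dim E\ge1$. Choose an orthonormal basis $e_1,\dots,e_d$ of $E-c$ such that

$$f\Big(c+\sum_i y_ie_i\Big)=f(c)+\sum_i\big(\tfrac12\alpha_iy_i^2+\gamma_iy_i\big),\qquad\alpha_1\le\dots\le\alpha_d,$$

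and put $\alpha_2=+\infty$ if $d=1$. Omitting the terms with $\gamma_i=0$, define

$$x_E(\lambda):=c-\sum_i\frac{\gamma_i}{\alpha_i+\lambda}e_i,\qquad \sigma_E(\lambda):=\|x_E(\lambda)\|^2=\|c\|^2+\sum_i\frac{\gamma_i^2}{(\alpha_i+\lambda)^2}.$$

Differentiation gives

$$\frac{d}{d\lambda}f(x_E(\lambda))=-\frac\lambda2\,\sigma_E'(\lambda).\tag{2.1}$$

Put

$$\lambda^*:=\max\{0,-\alpha_1\},\qquad N_E:=\operatorname{span}\{e_i:\alpha_i+\lambda^*=0\},\qquad\rho^*:=\lim_{\lambda\downarrow\lambda^*}\sigma_E(\lambda).$$

If $\rho^*<\infty$, let $x^*:=\lim_{\lambda\downarrow\lambda^*}x_E(\lambda)$. The next lemma restates the optimality conditions of Moré and Sorensen [11] and of Martínez [10, Theorem 3.1].

**Lemma 2.2.** *The following assertions hold.*

(a) *If $\|c\|^2<\rho<\rho^*$, the unique global solution of $(T(E,\rho))$ is $x_E(\lambda)$, where $\lambda>\lambda^*$ and $\sigma_E(\lambda)=\rho$. If $\rho\ge\rho^*$, the global solution set is*

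$$x^*+\{u\in N_E:\|u\|^2=\rho-\rho^*\}\quad\text{if }\lambda^*>0,$$

$$x^*+\{u\in N_E:\|u\|^2\le\rho-\rho^*\}\quad\text{if }\lambda^*=0.$$

(b) *A local nonglobal minimizer of $(T(E,\rho))$ can exist only if $\alpha_1<\min\{0,\alpha_2\}$ and $\gamma_1\ne0$. It then equals $x_E(\lambda)$, where $\sigma_E(\lambda)=\rho$ and*

$$\lambda\in\Lambda_E:=\{\lambda\ge0:-\alpha_2<\lambda<-\alpha_1,\ \sigma_E'(\lambda)\ge0\}.$$

We attach to $E$ the following *arcs*. Each is a continuous map from a closed interval of values of $\rho$ into $E$, with squared norm at most $\rho$. Each has a multiplier $\lambda(\rho)$ on the interior of its interval.

- If $\rho^*>\|c\|^2$, the *regular arc* is the unique global solution for $\|c\|^2\le\rho\le\rho^*$, $\rho<\infty$. Its multiplier is strictly decreasing.
- If $\rho^*<\infty$, there are *tail arcs* on $[\rho^*,\infty)$, with multiplier $\lambda^*$. For $\lambda^*>0$ they are $x^*\pm\sqrt{\rho-\rho^*}\,e$, where $e\in N_E$ is a fixed unit vector. For $\lambda^*=0$ there is one constant tail arc $x^*$. If $\dim E=0$, the only arc is the constant tail arc $c$ on $[\|c\|^2,\infty)$, with multiplier $0$.
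- If $\alpha_1<\min\{0,\alpha_2\}$ and $\gamma_1\ne0$, then $\sigma_E$ is strictly convex on $(-\alpha_2,-\alpha_1)$ and tends to $+\infty$ at $-\alpha_1$. Hence $\Lambda_E$ is an interval on which $\sigma_E$ is strictly increasing. Inverting $\sigma_E$ there gives the *nonglobal arc* $x_E(\lambda(\rho))$. It extends continuously to a closed half-line, because $x_E$ is rational and is bounded near the left end of $\Lambda_E$. Its multiplier is strictly increasing.

If the nonglobal arc exists, then $\rho^*=\infty$. So $E$ has at most three arcs.

On the interior of its interval, every arc $x(\rho)$ and its multiplier are real-analytic, and $\sigma_E'(\lambda(\rho))\ne0$ unless the arc is a tail arc. By (2.1), and by direct computation for tail arcs,

$$\frac{d}{d\rho}f(x(\rho))=-\frac{\lambda(\rho)}2.\tag{2.2}$$

Formula (2.2) and the monotonicity of the multipliers give the following.

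**Lemma 2.3.** *The problem $(T(E,\rho))$ has a continuous solution path on $[\|c\|^2,\infty)$, and its optimal value is a continuous convex function of $\rho$. The value of $f$ along the nonglobal arc is a strictly concave function of $\rho$.*

## 3. One linear constraint

Let $P=\{x:a^Tx+b\le0\}$. If $a=0$, Lemma 2.3 applies, so assume $a\ne0$. Put $H:=\{x:a^Tx+b=0\}$.

Let $x_H(\rho)$ be a continuous solution path of $(T(H,\rho))$, with value $\varphi(\rho)$. If $\mathbb R^n$ has a nonglobal arc, denote it by $x_L(\rho)$, its interval by $[\rho_L,\infty)$, and its value by $\psi(\rho)$. Let $\Sigma(\rho)$ be the global solution set of $(T(\mathbb R^n,\rho))$.

**Lemma 3.1.** *There is a continuous selection $x_G(\rho)\in\Sigma(\rho)$ with the following properties. Put*

$$C:=\{\rho\ge\rho_{\min}:x_G(\rho)\in P\},\qquad O:=[\rho_{\min},\infty)\setminus C.$$

(i) *If $\rho\in O$, then $\Sigma(\rho)\cap P=\emptyset$.*

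(ii) *If $\rho\in C\cap\overline O$, then $x_G(\rho)\in H$ and $\operatorname{Sol}(\rho)=\{x_G(\rho)\}$.*

*Proof.* Use the notation of Section 2 with $E=\mathbb R^n$. For $\rho\le\rho^*$, the set $\Sigma(\rho)$ is a single point, which we take as $x_G(\rho)$. Let $a'$ be the projection of $a$ onto $N_E$. For $\rho>\rho^*$, put

$$x_G(\rho):=x^*-\sqrt{\rho-\rho^*}\,\frac{a'}{\|a'\|}\quad\text{if }a'\ne0,$$

and follow a tail arc if $a'=0$. In all cases $x_G(\rho)$ minimizes $a^Tx$ over $\Sigma(\rho)$. This proves (i).

Let $\rho\in C\cap\overline O$. By continuity, $x_G(\rho)\in H$. Hence $\operatorname{Sol}(\rho)=\Sigma(\rho)\cap P$ is the set of minimizers of $a^Tx$ over $\Sigma(\rho)$. This set is a singleton unless $a'=0$ and $\rho>\rho^*$. In that case $a^Tx_G$ is constant near $\rho$, which is incompatible with $\rho\in C\cap\overline O$. □

We can now prove the main result of this section.

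**Theorem 3.2.** *Let $m=1$ and $a\ne0$. There is $\widehat\rho\in[\rho_{\min},+\infty]$ such that:*

(a) *for every $\rho>\widehat\rho$, the linear constraint is inactive at the solution, and $\operatorname{Sol}(\rho)=\{x_L(\rho)\}$;*

(b) *some solution path is continuous at every $\rho\ne\widehat\rho$.*

*Moreover, $J_\varepsilon(n,1)=1$ for all $n\ge1$ and $0\le\varepsilon<1/8$.*

*Proof.* For $\rho\in O$, the ball contains a point of $P$ and the point $x_G(\rho)\notin P$, so it meets $H$. Thus $\varphi$ is finite and continuous on $\overline O$, and $\operatorname{val}\le\varphi$ there. Put

$$U:=\{\rho\in O:\operatorname{val}(\rho)<\varphi(\rho)\}.$$

Since $\mathcal F(\rho_{\min})$ is a singleton, $\rho_{\min}\notin U$. So $U$ is open in $\mathbb R$.

If $\rho\in U$, every solution lies off $H$ and is therefore a local minimizer of $(T(\mathbb R^n,\rho))$. It is nonglobal by Lemma 3.1(i). Hence

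$$\operatorname{Sol}(\rho)=\{x_L(\rho)\}\quad\text{and}\quad\operatorname{val}(\rho)=\psi(\rho)\qquad(\rho\in U).$$

Let $\overline\rho$ be a finite endpoint of a component of $U$. By continuity, $\operatorname{val}(\overline\rho)=\psi(\overline\rho)$. We also have $\operatorname{val}(\overline\rho)=\varphi(\overline\rho)$. This follows from $\overline\rho\notin U$ if $\overline\rho\in O$, and from Lemma 3.1(ii) if $\overline\rho\in C$. Thus $\varphi-\psi$ vanishes at every such endpoint.

Now let $\overline\rho$ be the left endpoint of a component. By Lemma 2.3, $\varphi-\psi$ is convex on $[\overline\rho,\infty)$. It vanishes at $\overline\rho$ and is positive immediately to the right, so it is positive on all of $(\overline\rho,\infty)$. The component therefore has no finite right endpoint. Consequently $U=(\widehat\rho,\infty)$, where $\widehat\rho=+\infty$ if $U$ is empty. This proves (a).

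Define a solution path by $x_G$ on $C$, by $x_H$ on $O\setminus U$, and by $x_L$ on $U$. It is continuous at the points of $C\cap\overline O$ by Lemmas 2.1 and 3.1(ii). Near any other point $\rho\ne\widehat\rho$, it coincides with one of the three continuous maps. This proves (b), and hence $J_\varepsilon(n,1)\le1$.

For the reverse inequality, take $n=1$, $f(x)=-x^2/2-x$ and $P=(-\infty,1]$. For $1\le r\le4$ we have $f(-1)-v(r)\ge2>\varepsilon r^2$, so an $\varepsilon$-path does not take the value $-1$ on this interval. In particular, $x(1)>-1$. On the other hand, $v(4)=-4$ and $f\ge-3/2$ on $[-1,1]$, so $x(4)<-1$. Hence the path is discontinuous. □

## 4. Upper estimates for the number of jumps

For $I\subset\{1,\dots,m\}$, put

$$E_I:=\{x:a_i^Tx+b_i=0,\ i\in I\},$$

with $E_\emptyset=\mathbb R^n$. The nonempty sets $E_I$ have $K\le3\cdot2^m$ arcs in total. The first lemma is a parametric form of the enumeration of faces used in [1, 6].

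**Lemma 4.1.** *For every $\rho\ge\rho_{\min}$, the value at $\rho$ of one of these arcs belongs to $\operatorname{Sol}(\rho)$.*

*Proof.* Choose $x\in\operatorname{Sol}(\rho)$ with the largest number of active linear constraints, and let $I$ be its active set. Then $x$ is a local minimizer of $(T(E_I,\rho))$. If it is nonglobal, it lies on the nonglobal arc.

Otherwise, $x$ belongs to the global solution set $S$ of $(T(E_I,\rho))$, and $f=\operatorname{val}(\rho)$ on $S$. By Lemma 2.2(a), either $S$ consists of two points, both on tail arcs, or $S$ is path-connected and contains a point $x'$ of an arc. In the second case, join $x$ to $x'$ within $S$. If $x'\notin P$, there is a first point of this curve at which a constraint outside $I$ becomes active. That point belongs to $\operatorname{Sol}(\rho)$, contrary to the choice of $x$. So $x'\in\operatorname{Sol}(\rho)$. □

**Lemma 4.2.** *The following assertions hold.*

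(i) *On the interior of the interval of an arc $x(\rho)$, the function $a_i^Tx(\rho)+b_i$ is identically zero or has at most $n$ zeros.*

(ii) *On the interior of the common interval of two arcs, the difference of their objective values is identically zero or has at most $4n+1$ zeros.*

*Proof.* (i) On a tail arc, the function is affine in $\sqrt{\rho-\rho^*}$. On the other arcs, it is a rational function of $\lambda$ whose numerator has degree at most $n$, and $\rho\mapsto\lambda(\rho)$ is injective.

(ii) Let $\lambda_1(\rho)$ and $\lambda_2(\rho)$ be the two multipliers. By (2.2) and Rolle's theorem, it suffices to show that $\lambda_1-\lambda_2$ is identically zero or has at most $4n$ zeros. This is clear if one of the arcs is a tail arc, since every multiplier is constant or strictly monotone.

Otherwise, let $\sigma_1,\sigma_2$ be the corresponding functions $\sigma_E$. A zero $\rho$ of $\lambda_1-\lambda_2$ gives a number $\lambda$ with $\sigma_1(\lambda)=\sigma_2(\lambda)=\rho$, and distinct zeros give distinct numbers. If $\sigma_1\not\equiv\sigma_2$, there are at most $4n$ such numbers, because the numerator of $\sigma_1-\sigma_2$ has degree at most $4n$.

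If $\sigma_1\equiv\sigma_2$ and a zero exists, then $\lambda_1=\lambda_2$ near that zero by the inverse function theorem. By analyticity, $\lambda_1\equiv\lambda_2$. □

The next lemma reduces the dimension for all radii and all right-hand sides at once. Its squared logarithm is familiar from rational Krylov approximation (see [5]). Here the reduction must also preserve feasibility exactly, without any bound on the multipliers.

**Lemma 4.3.** *Let $0<\varepsilon<1$, $\kappa:=\lceil\log_2(4/\varepsilon)\rceil$ and $\ell:=\lceil\log_3(2/\varepsilon)\rceil$. There is a linear subspace $W$, depending only on $\varepsilon,Q,q,a_1,\dots,a_m$, with*

$$\dim W\le(m+1)(\kappa\ell+2)+1,$$

*such that, for all $b_1,\dots,b_m$ and $\rho$ with $\mathcal F(\rho)\ne\emptyset$, some $x'\in W\cap\mathcal F(\rho)$ satisfies*

$$f(x')\le\operatorname{val}(\rho)+\varepsilon\|Q\|\rho.\tag{4.1}$$

*Proof.* Put $V:=\operatorname{span}\{q,a_1,\dots,a_m\}$. If $Q=0$, take $W=V$ and project a solution onto $V$. If $n\le m+1$, take $W=\mathbb R^n$. So assume $n\ge m+2$ and, after scaling $f$, that $\|Q\|=1$.

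Let $\omega_1\le\dots\le\omega_n$ be the eigenvalues of $Q$, with orthonormal eigenvectors $u_i$. Put $\omega:=\omega_{m+2}$ and $\delta:=\varepsilon/2$. Then $\mathbb R^n$ is the orthogonal sum of

$$\begin{aligned}
X_-&:=\operatorname{span}\{u_1,\dots,u_{m+1}\},\\
X_0&:=\operatorname{span}\{u_i:i\ge m+2,\ \omega_i-\omega\le\delta\},\\
X_j&:=\operatorname{span}\{u_i:2^{j-1}\delta<\omega_i-\omega\le2^j\delta\},\qquad j=1,\dots,\kappa.
\end{aligned}$$

Let $\Pi_j$ be the orthogonal projector onto $X_j$. Put $W_0:=\Pi_0V+\mathbb Re$, where $e\in X_0$ is a unit vector orthogonal to $\Pi_0V$, or $e=0$ if there is no such vector. Put

$$W_j:=\sum_{i=0}^{\ell-1}Q^i\Pi_jV\quad(1\le j\le\kappa),\qquad W:=X_-\oplus W_0\oplus W_1\oplus\dots\oplus W_\kappa.$$

Then $V\subset W$, and the dimension bound holds.

Let $\widetilde Q$ equal $\omega$ times the identity on $X_0$ and equal $Q$ on the other summands. Let $\widetilde f$ be the corresponding objective, so that $|f-\widetilde f|\le\delta\rho/2$ on $\mathcal F(\rho)$. Let $x$ minimize $\widetilde f$ over $\mathcal F(\rho)$. We claim that

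$$\operatorname{dist}(\Pi_jx,W_j)\le3^{-\ell}\|\Pi_jx\|,\qquad j=1,\dots,\kappa.\tag{4.2}$$

Let $I$ be the active set of $x$. If $x$ is the point of $E_I$ nearest to the origin, then $x\in V$ and (4.2) is trivial.

Otherwise, apply Lemma 2.2 to $\widetilde f$ and $E_I$. It gives $\lambda\ge0$ such that $M:=\widetilde Q+\lambda\operatorname{Id}$ satisfies $Mx\in V$, and $M$ has at most one negative eigenvalue on a subspace of codimension at most $m$. Thus $M$ has at most $m+1$ negative eigenvalues, and $\omega+\lambda\ge0$. The spectrum of $M$ on $X_j$ therefore lies in $[\beta,2\beta]$, where

$$\beta:=\omega+\lambda+2^{j-1}\delta>0.$$

The polynomial $p(\tau):=(1-2\tau/(3\beta))^\ell$ is bounded in absolute value by $3^{-\ell}$ on this interval. Also $1-p(\tau)=\tau p_1(\tau)$ with $\deg p_1=\ell-1$. Hence

$$\Pi_jx-p(M)\Pi_jx=p_1(M)\Pi_jMx\in W_j,$$

which proves (4.2).

Write $\Pi_0x=y+y'$ with $y\in\Pi_0V$ and $y'\perp\Pi_0V$, and put $x'':=x-y'+\|y'\|e$. Then

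$$\|x''\|=\|x\|,\qquad x''-x\perp V,\qquad\widetilde f(x'')=\widetilde f(x).$$

Let $x'$ be the projection of $x''$ onto $W$. Since $V\subset W$, we have $x'-x\perp V$. Together with $\|x'\|\le\|x\|$, this gives $x'\in\mathcal F(\rho)$ and $q^Tx'=q^Tx''$. By (4.2), $\|x'-x''\|\le3^{-\ell}\sqrt\rho$. Since $\|\widetilde Q\|\le1$, it follows that $\widetilde f(x')\le\widetilde f(x)+3^{-\ell}\rho$. Therefore

$$f(x')\le\operatorname{val}(\rho)+(\delta+3^{-\ell})\rho\le\operatorname{val}(\rho)+\varepsilon\rho.\qquad\square$$

These lemmas yield the upper estimates.

**Theorem 4.4.** *The following assertions hold.*

(a) *$J_0(n,m)\le27\cdot4^mn$ for all $n,m\ge1$.*

(b) *$J_\varepsilon(n,m)\le27\cdot4^m\min\{n,3m\ln^2(1/\varepsilon)\}$ for $n\ge1$, $m\ge2$ and $0<\varepsilon\le e^{-30}$.*

*Proof.* (a) Let $Z$ consist of the finite endpoints of the intervals of all arcs, together with the zeros of those functions in Lemma 4.2 that are not identically zero. Then

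$$|Z|\le2K+Kmn+\tfrac12K^2(4n+1)\le\big(3+\tfrac32+\tfrac{45}2\big)4^mn=27\cdot4^mn.$$

On each component of $(\rho_{\min},\infty)\setminus Z$, the set of arcs that are defined, the feasibility of each of them, and the order of their objective values are all constant. By Lemma 4.1, a single arc is therefore optimal on the whole component. Follow such an arc on each component, and choose arbitrary solutions at the remaining points. The resulting path is continuous off $Z$, including at $\rho_{\min}$ by Lemma 2.1.

(b) Restrict the problem to the subspace $W$ of Lemma 4.3. The restriction is an eTRS with $\dim W$ variables and $m$ linear constraints, and it is feasible for exactly the same radii. By (4.1), each of its solution paths is an $\varepsilon$-path of the original instance.

For $\varepsilon\le e^{-30}$ we have $\kappa\le1.55\ln(1/\varepsilon)$ and $\ell\le0.97\ln(1/\varepsilon)$. Hence

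$$\dim W\le2(m+1)\ln^2(1/\varepsilon)\le3m\ln^2(1/\varepsilon).$$

Since also $\dim W\le n$, assertion (a) completes the proof. □

## 5. Lower estimates for the number of jumps

We first construct convex problems whose solutions oscillate continuously. One additional variable then turns every oscillation into a jump.

A *convex triple* $(g,R,t)$ of type $(p,k)$ consists of:

- a quadratic function $g$ on $\mathbb R^p$ with positive definite Hessian;
- a nonempty polyhedron $R\subset\mathbb R^p$ defined by $k$ inequalities;
- an affine function $t$ with $\|\nabla t\|\le1$.

For $\lambda>0$, let $z(\lambda)$ minimize $g(z)+\frac\lambda2\|z\|^2$ over $R$. By strong convexity,

$$g(z)+\tfrac\lambda2\|z\|^2\ge g(z(\lambda))+\tfrac\lambda2\|z(\lambda)\|^2+\tfrac\lambda2\|z-z(\lambda)\|^2\qquad(z\in R).\tag{5.1}$$

Adding two such inequalities gives

$$(\lambda-\lambda')\big(\|z(\lambda')\|^2-\|z(\lambda)\|^2\big)\ge(\lambda+\lambda')\|z(\lambda)-z(\lambda')\|^2.\tag{5.2}$$

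In particular, $z(\cdot)$ is locally bounded and continuous.

We say that the triple has *$N$ alternations with margin* $\eta\in(0,1/2]$ if there are $\lambda_0>\dots>\lambda_N>0$ such that the numbers $t_j:=t(z(\lambda_j))$ alternate in sign and satisfy $|t_j|\ge\eta$.

**Lemma 5.1.** *Suppose that $(g,R,t)$ has $N$ alternations with margin $\eta$. Consider the eTRS in the variables $(z,s)\in\mathbb R^p\times\mathbb R$ given by*

$$f(z,s):=g(z)-\lambda_0s^2-\lambda_N\eta\,s\,t(z),\qquad P:=R\times[-1,1].$$

*Put $\rho_j:=1+\|z(\lambda_j)\|^2$, and let $0\le\varepsilon'<\lambda_N\eta^2/2$. Then every selection $x(\rho)\in\mathcal F(\rho)$ that satisfies $f(x(\rho))\le\operatorname{val}(\rho)+\varepsilon'$ on $[\rho_0,\rho_N]$ has at least $N$ points of discontinuity.*

*Proof.* By (5.2), $\rho_0<\dots<\rho_N$. Every $\rho\in[\rho_0,\rho_N]$ equals $1+\|z(\lambda)\|^2$ for some $\lambda\in[\lambda_N,\lambda_0]$. Fix such a pair, and put $\overline z:=z(\lambda)$, $\overline t:=t(\overline z)$ and $\delta:=\lambda_N\eta$.

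The points $(\overline z,\pm1)$ are feasible, so

$$\operatorname{val}(\rho)\le g(\overline z)-\lambda_0-\delta|\overline t|.$$

If $(z,s)\in\mathcal F(\rho)$, then $\|z\|^2\le\|\overline z\|^2+1-s^2$, and (5.1) gives

$$g(z)\ge g(\overline z)-\tfrac\lambda2(1-s^2)+\tfrac\lambda2\|z-\overline z\|^2.$$

Moreover, $s\,t(z)\le s\overline t+\|z-\overline z\|$, and

$$\tfrac\lambda2\|z-\overline z\|^2-\delta\|z-\overline z\|\ge-\frac{\delta^2}{2\lambda}\ge-\frac{\lambda_N\eta^2}2.$$

Combining these inequalities, we obtain

$$f(z,s)-\operatorname{val}(\rho)\ge\frac{\lambda_0}2(1-s^2)+\delta\big(|\overline t|-s\overline t\big)-\frac{\lambda_N\eta^2}2.\tag{5.3}$$

The right-hand side is at least $\lambda_N\eta^2/2$ in each of the following two cases:

- $|s|\le1/2$;
- $\lambda=\lambda_j$ and $st_j\le0$.

By the first case, the last coordinate $s(\rho)$ of the selection never vanishes on $[\rho_0,\rho_N]$.

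Fix $j$, and consider the set of those $\rho\in[\rho_0,\rho_N]$ for which some $(z,s)\in\mathcal F(\rho)$ satisfies $st_j\le0$ and $f(z,s)\le\operatorname{val}(\rho)+\varepsilon'$. This set is closed by Lemma 2.1 and compactness. By the second case, it does not contain $\rho_j$. Hence $s(\rho)$ has the sign of $t_j$ for all $\rho\in[\rho_0,\rho_N]$ near $\rho_j$. It follows that the selection is discontinuous somewhere in each open interval $(\rho_j,\rho_{j+1})$. □

The next construction uses a product with geometrically spaced nodes, as in Newman's approximation of $|x|$ [13].

**Lemma 5.2.** *For every $N\ge1$, there is a convex triple of type $(N,0)$ having $N$ alternations with margin*

$$\eta=\frac{e^{-\pi^2\sqrt N}}{2\sqrt N},$$

*and such that $\|\nabla^2g\|\le1$, $\lambda_0\le1$, $\lambda_N\ge e^{-3\sqrt N/2}$ and $\|z(\lambda_N)\|^2\le N/\lambda_N^2$.*

*Proof.* Put $h:=1/\sqrt N$, $\mu_i:=e^{-ih}$ for $1\le i\le N$, and $\lambda_j:=e^{-(j+1/2)h}$ for $0\le j\le N$. Define $\xi\in\mathbb R^N$ by

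$$\Phi(\lambda):=\prod_{i=1}^N\frac{\lambda-\mu_i}{\lambda+\mu_i}=1+\sum_{i=1}^N\frac{\xi_i}{\lambda+\mu_i}.$$

Take

$$g(z):=\sum_i\big(\tfrac12\mu_iz_i^2-z_i\big),\qquad R:=\mathbb R^N,\qquad t(z):=\frac{1+\xi^Tz}{\|\xi\|}.$$

Then $z_i(\lambda)=1/(\lambda+\mu_i)$ and $t(z(\lambda))=\Phi(\lambda)/\|\xi\|$. The sign of $\Phi(\lambda_j)$ is $(-1)^j$. Only the margin remains to be checked.

The function $\ln\coth$ is positive, decreasing and convex on $(0,\infty)$, and its integral is $\pi^2/8$. Hence

$$\sum_{l\ge1}\ln\coth\frac{lh}2\le\sum_{l\ge0}\ln\coth\frac{(l+1/2)h}2\le\frac{\pi^2}{4h}.$$

It follows that

$$|\Phi(\lambda_j)|=\prod_i\tanh\frac{|i-j-1/2|\,h}2\ge e^{-\pi^2/(2h)}$$

and

$$|\xi_i|=2\mu_i\prod_{l\ne i}\coth\frac{|l-i|\,h}2\le2e^{\pi^2/(2h)}.$$

Thus $|t(z(\lambda_j))|\ge\eta$. □

One more constraint doubles the number of alternations. The idea of repeated folding is familiar from exponential examples for convex paths [3, 9, 12] and from sawtooth constructions [17].

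**Lemma 5.3.** *If a convex triple of type $(p,k)$ with polyhedron $R$ has $N\ge1$ alternations, then some convex triple of type $(p+1,k+1)$ with polyhedron $R\times[0,\infty)$ has $2N$ alternations.*

*Proof.* Let $\eta$ be the margin of $(g,R,t)$. For $\delta>0$, put

$$g_\delta(z,w):=g(z)+\tfrac12\big(w-\delta t(z)\big)^2,\qquad t_\delta(z,w):=\frac{2(1+\lambda_0)}\delta\,w-t(z)-\frac\eta2.$$

The Hessian of $g_\delta$ is positive definite. Let $(z_\delta(\lambda),w_\delta(\lambda))$ minimize $g_\delta+\frac\lambda2(\|z\|^2+w^2)$ over $R\times[0,\infty)$. Minimization in $w$ gives

$$w_\delta(\lambda)=\frac{\delta\max\{t(z_\delta(\lambda)),0\}}{1+\lambda}.$$

Comparison with the point $(z(\lambda),0)$ and (5.1) show that $z_\delta(\lambda)\to z(\lambda)$ as $\delta\downarrow0$. Therefore

$$\lim_{\delta\downarrow0}t_\delta(z_\delta(\lambda),w_\delta(\lambda))=\frac{2(1+\lambda_0)}{1+\lambda}\max\{t(z(\lambda)),0\}-t(z(\lambda))-\frac\eta2.$$

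At each $\lambda_j$, this limit is at least $|t_j|-\eta/2>0$. Each interval $(\lambda_{j+1},\lambda_j)$ contains a zero of $t(z(\cdot))$, and there the limit equals $-\eta/2$. For small $\delta$, we thus obtain alternating signs at $2N+1$ points. It remains to multiply $t_\delta$ by a positive constant so that its gradient has norm at most one. □

We arrive at the lower estimates.

**Theorem 5.4.** *The following assertions hold.*

(a) *$J_0(n,m)\ge2^{m-2}(n-m+1)$ for $n\ge m\ge2$.*

(b) *For $n,m\ge2$ and $0<\varepsilon\le e^{-30}$,*

$$J_\varepsilon(n,m)\ge\min\Big\{n-1,\Big\lfloor\frac{\ln^2(1/\varepsilon)}{900}\Big\rfloor\Big\}\ge\frac1{1800}\min\Big\{n,\ln^2\frac1\varepsilon\Big\}.$$

*Both bounds are realized by instances in which $P$ is defined by bounds on the variables and $Q$ has exactly one negative eigenvalue.*

*Proof.* (a) Start from Lemma 5.2 with $N=n-m+1$, and apply Lemma 5.3 exactly $m-2$ times. This gives a triple of type $(n-1,m-2)$ with $2^{m-2}(n-m+1)$ alternations. Lemma 5.1 with $\varepsilon'=0$ then gives the required instance.

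(b) Let $N\ge1$ be the first minimum in the statement, so that $\varepsilon\le e^{-30\sqrt N}$. Apply Lemma 5.1 to the triple of Lemma 5.2. The resulting instance has $N+1\le n$ variables and two linear constraints, and it satisfies $\|Q\|\le3$ and $\rho_N\le2N/\lambda_N^2$.

On $[\rho_0,\rho_N]$, an $\varepsilon$-path has objective error at most $\varepsilon':=6\varepsilon N/\lambda_N^2$. Since $48N^2\le e^{4\sqrt N}$, we have

$$\frac{\lambda_N^3\eta^2}{12N}\ge\frac{e^{-(9/2+2\pi^2)\sqrt N}}{48N^2}>e^{-30\sqrt N}\ge\varepsilon.$$

Hence $\varepsilon'<\lambda_N\eta^2/2$, and the path has at least $N$ discontinuities. The monotonicity of $J_\varepsilon$ in $n$ and $m$ gives (b).

In both constructions, the linear constraints are $-1\le s\le1$ and nonnegativity constraints. The Hessian of the function $f$ in Lemma 5.1 is positive definite on the hyperplane $s=0$ and has a negative diagonal entry, so it has exactly one negative eigenvalue. Adding variables that occur only in the norm does not change this. □

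*Remark 5.5.* The jumps in Theorem 5.4 persist under all sufficiently small perturbations of $Q$ and $q$, because Lemma 5.1 tolerates a positive error.

The theorem also shows that the squared logarithm in Lemma 4.3 cannot be improved. For the two-constraint instance in (b), any subspace $W$ providing (4.1) for all $\rho$ satisfies $432\dim W\ge N$, by Theorem 4.4(a).

## 6. Lipschitzian stability

We return to $m=1$, $a\ne0$, and the notation of Section 3. The following assumption excludes the hard case for the two associated trust region subproblems. It holds for almost every $q$.

**(A)** For $E=\mathbb R^n$, and for $E=H$ if $n\ge2$, either $\alpha_1>0$ or $\gamma_i\ne0$ for some $i$ with $\alpha_i=\alpha_1$.

Under (A), Lemma 2.2(a) shows that $(T(E,\rho))$ has a unique global solution. For $\rho>\|c\|^2$, its multiplier $\lambda$ makes $Q+\lambda\operatorname{Id}$ positive definite on $E-c$.

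**Theorem 6.1.** *Let $m=1$, $a\ne0$, and suppose that* (A) *holds. Then:*

(i) *$\operatorname{Sol}(\rho)$ is a singleton for every $\rho\ge\rho_{\min}$ with $\rho\ne\widehat\rho$;*

(ii) *if $\rho>\rho_{\min}$ differs from $\widehat\rho$, from $\operatorname{dist}(0,H)^2$ and from $\rho_L$ (when it is defined), then the global solution is a single-valued Lipschitz function of $(Q,q,r,a,b)$ on a neighborhood of the given data.*

*Proof.* (i) The assertion is clear for $\rho=\rho_{\min}$, for $\rho\in C$ and for $\rho>\widehat\rho$. Let $\rho\in O$ with $\rho_{\min}<\rho<\widehat\rho$. Then $\operatorname{val}=\varphi$ near $\rho$, and $x_H(\rho)$ is the only solution on $H$.

Suppose that there is a solution $x\notin H$. Then $x=x_L(\rho)$, with some multiplier $\lambda$. For $\rho'$ near $\rho$, the point $\sqrt{\rho'/\rho}\,x$ is feasible, so

$$\varphi(\rho')\le f\big(\sqrt{\rho'/\rho}\,x\big),$$

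with equality at $\rho'=\rho$. The right-hand side has derivative $-\lambda/2$ at $\rho$. Since $\varphi$ is convex, $\varphi'(\rho)=-\lambda/2$. By (2.2), this is also the right derivative of $\psi$ at $\rho$.

The strictly convex function $\varphi-\psi$ is therefore positive to the right of $\rho$. But $x_L(\rho')$ is feasible for $\rho'$ slightly larger than $\rho$, and so $\psi(\rho')\ge\operatorname{val}(\rho')=\varphi(\rho')$. This is a contradiction.

(ii) Let $x$ be the solution. Since $\rho>0$ and $\rho\ne\operatorname{dist}(0,H)^2$, the gradients of the active constraints are linearly independent. Let $\lambda,\nu\ge0$ be the multipliers, so that

$$Mx+q+\nu a=0,\qquad M:=Q+\lambda\operatorname{Id}.$$

We verify the strong second-order sufficient condition: $M$ is positive definite on the orthogonal complement of the gradients of the constraints with positive multipliers. Note that if $x\in H$, then $x$ solves $(T(H,\rho))$, and $M$ is positive definite on $a^\perp$ by (A).

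*Case 1: $\nu>0$.* Then $x\in H$, and the condition holds.

*Case 2: $\nu=0$ and $M$ is positive semidefinite.* Then $x$ solves $(T(\mathbb R^n,\rho))$, and $M$ is positive definite by (A).

*Case 3: $\nu=0$ and $M$ is not positive semidefinite.* The second-order necessary condition shows that $\|x\|^2=\rho$ and that $M$ is positive semidefinite on $x^\perp$. Moreover, $M$ is nonsingular with exactly one negative eigenvalue. This follows from Lemma 2.2(b) if $x\notin H$, and from positive definiteness on $a^\perp$ if $x\in H$.

Such a matrix is positive semidefinite on $x^\perp$ if and only if $x^TM^{-1}x\le0$, and it is positive definite there if and only if the inequality is strict. With $E=\mathbb R^n$, we have

$$\sigma_E'(\lambda)=-2x^TM^{-1}x.$$

Thus $\lambda\in\Lambda_E$ and $x=x_L(\rho)$. Since $\rho\ne\rho_L$, the number $\lambda$ is interior to $\Lambda_E$. Hence $\lambda>0$ and $\sigma_E'(\lambda)>0$, and the condition holds.

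By Robinson's theorem [15], linear independence of the active gradients and the strong second-order sufficient condition imply that the Karush–Kuhn–Tucker pair is locally unique and Lipschitz in the data. Linear independence also ensures that nearby problems are feasible and that their global solutions converge to the unique solution $x$, with multipliers converging to $(\lambda,\nu)$. These global solutions therefore coincide with the Lipschitz branch. □

## 7. Conclusions

We have estimated the number of discontinuities that a global solution path of the eTRS must have when the radius varies and the other data are fixed. With one linear constraint, the worst-case number is one in every dimension (Theorem 3.2). Under assumption (A), the global solution of that problem is Lipschitz stable at all radii above the smallest feasible one, with at most three exceptions (Theorem 6.1).

For each fixed $m\ge2$ and for $n\ge2$, the worst-case number has order $n$ for exact paths and order $\min\{n,\ln^2(1/\varepsilon)\}$ for $\varepsilon$-paths with small $\varepsilon$ (Theorems 4.4 and 5.4). For exact paths and $n\ge m$, it grows exponentially with $m$. Our estimates place the base of this growth between $2$ and $4$, and its exact value remains open.
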